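# How Much Jitter Does ℓ1 Recovery Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If each point of an equispaced grid is moved at random across its whole cell, then $s\,\mathrm{polylog}(N)$ samples recover any $s$ out of $N$ frequencies by $\ell_1$ minimization. This paper determines what happens when the deviations cover only a fraction $w<1$ of each cell.

The answer is a staircase in $w$, with jumps at $\frac12,\frac23,\frac34,\dots$. Suppose that $1-\frac1{q-1}<w<1-\frac1q$ for an integer $q\ge2$. Then $O(\log N)$ samples recover all $(q-1)$-sparse signals, whereas order $N/\log N$ samples are necessary and sufficient to recover all $q$-sparse signals. For signals with random support and phases, the transition occurs at $s\asymp N^{1-1/q}$. Below this level $O(s\log^2 s\log N)$ samples suffice, and above it at least order $N/\log N$ are needed.

## 1 Introduction

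An equispaced grid of $m$ points cannot distinguish frequencies that differ by a multiple of $m$. Random perturbation of the grid, or *jitter*, is a classical remedy for this aliasing [2, 3], and it is used together with sparse recovery in seismic acquisition [4].

López and Yılmaz [1] gave a guarantee for this practice. They showed that the square-root LASSO recovers signals with $s$ active frequencies out of $N$ from $O(s\log^4N)$ perturbed samples, provided that a bias parameter $\theta$ of the deviations stays below a constant less than 1. For deviations uniform on a fraction $w$ of each cell, this forces $1-w<m/(2N)$. In the undersampled regime, the jitter must therefore fill almost the whole cell. Their experiments show accurate recovery for considerably smaller widths.

Partial jitter is also of practical interest, since it keeps consecutive samples at least $(1-w)/m$ apart. We therefore ask: *for a given width $w$, which signals does the decoder recover?*

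We show that the answer depends on how many active frequencies are nearby aliases of one another. The decoder separates $k$ such frequencies when $w>1-1/k$, and it can fail to do so when $w<1-1/k$. With $s\,\mathrm{polylog}(N)$ samples, this gives the following limits.

| Jitter width | All $s$-sparse signals are recovered for | Random $s$-sparse signals are recovered for |
|---|---|---|
| $0<w<\frac12$ | $s\le1$ | $s\ll N^{1/2}$ |
| $\frac12<w<\frac23$ | $s\le2$ | $s\ll N^{2/3}$ |
| $1-\frac1{q-1}<w<1-\frac1q$ | $s\le q-1$ | $s\ll N^{1-1/q}$ |

Every entry is sharp. Beyond these limits, the sample complexity jumps to within a logarithmic factor of the Nyquist rate.

Section 2 describes the model. Section 3 gives the recovery guarantee, and Section 4 gives the matching obstruction and the resulting thresholds. Related work is discussed in Section 5, and Section 6 concludes. All proofs are in Section 7.

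### 1.1 Notation

We write $\mathbf e(x)=e^{2\pi ix}$, $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $\operatorname{sgn}z=z/|z|$. The restriction of a vector $h$ to a set $S$ is $h_S$. For a sequence $h$ on $\mathbb Z$, we put $\hat h(\xi)=\sum_jh_j\mathbf e(j\xi)$, a function on $\mathbb T=\mathbb R/\mathbb Z$. The letter $C$ denotes a positive constant that may change between occurrences. It is absolute unless a dependence is stated.

## 2 Assumptions and Methodology

### 2.1 Signal Model

Let $N\ge3$ be odd and $\Lambda=\{\ell\in\mathbb Z:|\ell|\le\frac{N-1}2\}$. The signal is $\mathbf f(x)=\sum_\ell c_\ell\mathbf e(\ell x)$ with $\sum_\ell|c_\ell|<\infty$. It is *$s$-sparse* if $c$ is supported on at most $s$ elements of $\Lambda$.

A *random $s$-sparse signal* has a uniformly random $s$-element support in $\Lambda$. Its phases are i.i.d. uniform and independent of the support, and its nonzero magnitudes are arbitrary.

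A set $S\subset\Lambda$ is *$(k,R)$-spread* if, for every $\ell\in\mathbb Z$, at most $k$ of the aliases $\{\ell+jm:|j|\le R\}$ lie in $S$.

### 2.2 Deviation Model

Let $0<w\le1$ and $J=[-\frac w2,\frac w2]$. We observe $b_p=\mathbf f(\tilde t_p)+d_p$, where $d$ is noise, at the known points
$$\tilde t_p=\frac{p+\xi_p}{m},\qquad p=0,\dots,m-1.$$
The $\xi_p$ are i.i.d. uniform on $J$.

This is the model of the experiments in [1], with $w=2\rho$, up to a translation by $\frac12$ that multiplies $c_\ell$ by $(-1)^\ell$. For $m<N$, its bias parameter is $\theta=\frac{2N}m\operatorname{sinc}w\ge\frac{2N}m(1-w)$.

### 2.3 Decoder

Define $A\in\mathbb C^{m\times\Lambda}$ by $A_{p\ell}=\mathbf e(\ell\tilde t_p)/\sqrt m$. With the Fourier basis as sparsifying transform, the decoder of [1] is a rescaling of
$$c^\sharp\in\operatorname*{arg\,min}_{z\in\mathbb C^\Lambda}\ \lambda\|z\|_1+\big\|Az-b/\sqrt m\big\|_2. \tag{1}$$

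A sparse signal is *recovered* if, with $d=0$, it is the unique minimizer for some $\lambda>0$. Our positive results specify $\lambda$, and our negative results hold for every $\lambda>0$.

## 3 Anti-aliasing via Partial Jitter

**Theorem 1.** *Let $k,s\ge1$ be integers, $0<\varepsilon\le1$ and $R=\lceil65k\varepsilon^{-3}\rceil$. Suppose that*
$$w\ge1-\frac{1-\varepsilon}{k}\qquad\text{and}\qquad m\ge C\varepsilon^{-8}s\log^2(2s/\varepsilon)\log N.$$
*Then the following holds with probability at least $1-\exp(-\varepsilon^8m/(Cs))$. For every $\mathbf f$ and $d$, every $(k,R)$-spread set $S$ with $|S|\le s$, and every $0<\lambda\le\varepsilon^2/(2000\sqrt s)$, each minimizer of (1) satisfies*
$$\|c^\sharp-c_\Lambda\|_1\le\frac{132}{\varepsilon^2}\left(\|c_{\Lambda\setminus S}\|_1+\frac1\lambda\Big(\frac{\|d\|_2}{\sqrt m}+\sum_{\ell\notin\Lambda}|c_\ell|\Big)\right). \tag{2}$$

Adding $\sum_{\ell\notin\Lambda}|c_\ell|$ to the right side of (2) bounds the uniform error of the reconstructed function.

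The number of samples does not depend on $k$. Since every set of size $s$ is $(s,R)$-spread, we may take $k=s$.

**Corollary 1.** *Fix $0<\varepsilon\le1$. If $w\ge1-(1-\varepsilon)/s$, then $O(s\log^2(2s)\log N)$ samples recover all $s$-sparse signals with probability at least $1-1/N$.*

Thus the unused fraction of each cell may be almost $1/s$, however severe the undersampling.

## 4 Residual Aliasing and Sharp Thresholds

The width $1-1/k$ in Theorem 1 cannot be lowered. Below it, there is an open set of phase patterns that the decoder never outputs.

Call $z\in\mathbb C^\Lambda$ *$\ell_1$-minimal* if $\|z\|_1\le\|z+h\|_1$ for all $h\in\ker A$. Every solution of (1) is $\ell_1$-minimal, whatever the data. The same is true for basis pursuit and the LASSO.

**Theorem 2.** *Let $q\ge2$ be an integer and $0<w<1-1/q$. There are $\beta\in(0,1)$ and $C$, depending only on $w$ and $q$, with the following property. Let $N\ge Cm\log(2m)$, and let $\xi_0,\dots,\xi_{m-1}\in J$ be arbitrary. Suppose that for some $|\ell|\le N/4$,*
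$$c_{\ell+jm}\ne0\quad\text{and}\quad|\operatorname{sgn}c_{\ell+jm}-(-1)^j|\le\beta,\qquad j=0,\dots,q-1. \tag{3}$$
*Then every $\ell_1$-minimal $z$ satisfies*
$$\max_{0\le j<q}\frac{|z_{\ell+jm}-c_{\ell+jm}|}{|c_{\ell+jm}|}\ge\frac\beta2.$$

Some coefficient therefore has a relative error bounded away from zero, even without noise and for the best placement of the samples within their windows.

The next result shows that the logarithm in the hypothesis is necessary.

**Theorem 3.** *Fix $w,\alpha\in(0,1)$. If $N$ is sufficiently large and*
$$m\ge\frac{4\log(8/w)}{1-\alpha}\cdot\frac N{\log N},$$
*then, with probability at least $1-1/N$, all signals of sparsity at most $N^\alpha$ are recovered with any $0<\lambda\le N^{-1/2}$.*

For random signals, Theorems 1 and 2 determine the failure probability up to constants.

**Theorem 4.** *Let $2\le q\le s\le N$, and let $P_{\rm fail}$ be the probability that a random $s$-sparse signal is not recovered. With $C$ depending only on $w$ and $q$:*

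1. *If $w>1-\frac1{q-1}$ and $m\ge Cs\log^2(2s)\log N$, then*
$$P_{\rm fail}\le C\frac{s^q}{N^{q-1}}.$$
2. *If $w<1-\frac1q$ and $N\ge Cm\log(2m)$, then*
$$P_{\rm fail}\ge1-\exp\Big(-\frac{s^q}{CN^{q-1}}\Big).$$

When both parts apply, $P_{\rm fail}\asymp\min\{1,s^q/N^{q-1}\}$. This order is independent of $m$, so additional samples do not improve it until $m$ is of order $N/\log N$.

Let $m_{\rm all}(s)$ be the least $m$ for which, with probability at least $\frac12$, all $s$-sparse signals are recovered. Define $m_{\rm rand}(s)$ in the same way for a random $s$-sparse signal.

**Corollary 2.** *Fix $1-\frac1{q-1}<w<1-\frac1q$ and $\alpha\in(0,1)$. As $N\to\infty$,*
$$m_{\rm all}(s)=\begin{cases}O(\log N),&s\le q-1,\\ \Theta(N/\log N),&q\le s\le N^\alpha,\end{cases}$$
*and*
$$m_{\rm rand}(\lfloor N^\alpha\rfloor)=\begin{cases}O(N^\alpha\log^3N),&\alpha<1-1/q,\\ \Theta(N/\log N),&\alpha>1-1/q.\end{cases}$$

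## 5 Discussion

### 5.1 Related Work

The closest works are [1] and [4]. Hennenfent and Herrmann [4] observed that partial jitter attenuates the aliases in the expected spectrum, while full jitter removes them. The guarantee of [1] allows general sparsifying bases, but it does not cover a fixed $w<1$ when $N/m\to\infty$. Recent studies of perturbed grids address density compensation [21] and expected reconstruction risk [22].

Uniformly distributed samples are treated in [5], and anisotropic ensembles in [6, 7]. Results of the latter kind transfer a restricted condition on the covariance to the sampled matrix. Here the covariance becomes severely ill conditioned as $N/m$ grows, and the main task is to find the supports on which a restricted condition holds. Our transfer step (Lemma 4) uses Maurey's empirical method and a level-set argument in the spirit of Bourgain [8] and Haviv and Regev [9]. We include its proof because our rows are not identically distributed.

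The decomposition into alias classes is familiar from multicoset sampling [10]. Within one class, we meet a form of Logan's phenomenon: a bandlimited function cannot carry half of its $L^1$ norm on a small set [11–14]. The classical estimate used in [12] leads to the condition $w>1-1/(2k)$. Sharp $L^1$ concentration inequalities for Lebesgue measure were obtained recently in [15, 16]. We need a version for counting measure with a quantitative margin, and prove it directly in Lemma 2.

The spread condition is a version of Rayleigh regularity from super-resolution [17, 18], imposed within each alias class. It is well known that separated spikes can be recovered by convex optimization [19], and that close spikes of opposite signs obstruct recovery [20]. To our knowledge, the critical widths $1-1/q$, the exponents $1-1/q$, and the sample complexity $N/\log N$ for jittered sampling are new.

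### 5.2 Deviation Model

The thresholds are set by the support of the deviations. Theorem 2 applies to every distribution on $J$. The positive results need only that the density is at least some $p_0>0$ on $J$. In that case, (8) below becomes a lower bound with $p_0$ in place of $1/w$, and only constants change. A Gaussian truncated to $J$, for example, has the same staircase.

The obstruction is specific to $\ell_1$ decoding. Each $2s\times2s$ minor of $A$ is a nonzero trigonometric polynomial in the sample locations. Hence $2s$ samples almost surely determine every $s$-sparse signal.

## 6 Conclusions

For jitter of any fixed noncritical width, we have found the largest sparsity that $\ell_1$ decoding handles with nearly linear sample complexity, both in the worst case and for random signals. We have also found the number of samples required beyond that level, for $s\le N^\alpha$ with $\alpha<1$.

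At the critical widths $w=1-1/q$, our results only place the threshold between those of the two adjacent steps. We have not treated other sparsifying bases, and the constants are not optimized for moderate $N$.

## 7 Proofs

Section 7.1 proves a concentration inequality for sequences, and Section 7.2 transfers it to jittered samples. Sections 7.3–7.5 prove the results of Section 4.

### 7.1 Concentration of Bandlimited Sequences

**Lemma 1.** *Let $g\in\ell_1(\mathbb Z)$ satisfy $\sum_n(-1)^ng_n=0$, and put $F(x)=\sum_ng_n\operatorname{sinc}(x-n)$. Then, for every real $x$ and every integer $r\ge1$,*
$$|F(x)|+|F(x+r)|\le\|g\|_1.$$

*Proof.* The claim is clear for integer $x$. After an integer translation and, if necessary, a reflection, we may assume that $0<x\le\frac12$. Put
$$a_j=(-1)^jg_{-j},\qquad u_j=\frac1{x+j},\qquad t=\frac x{r^2-x^2}.$$
Since $\sum_ja_j=0$,
$$|F(x)|+|F(x+r)|=\frac{\sin\pi x}\pi\Big(\Big|\sum_ja_j(u_j+t)\Big|+\Big|\sum_ja_j(u_{j+r}-u_r)\Big|\Big).$$
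It suffices to show that
$$E_j:=|u_j+t|+|u_{j+r}-u_r|\le\frac\pi{\sin\pi x}\qquad\text{for all }j.$$
Euler's product for the sine gives
$$u_0+t\le\frac1{x(1-x^2)}\le\frac\pi{\sin\pi x}.$$

If $j\ge0$, then $u_j-u_{j+r}\le u_0-u_r$. Hence $E_j=u_j+t+u_r-u_{j+r}\le u_0+t$.

If $-r\le j\le-1$, put $y=x+j+r\in[x,r-x]$. Then $-u_j=1/(r-y)\ge t$, and
$$E_j=\frac1{r-y}+\frac1y-t-u_r\le\frac1{r-x}+\frac1x-t-\frac1{r+x}=u_0+t.$$

If $j\le-r-1$, then $E_j\le\max\{|u_j|,t\}+|u_{j+r}|+u_r$. We check that $E_j<\pi$:

- For $r\ge2$, this bound is at most $\frac25+2+\frac12$.
- For $r=1$ and $j\le-3$, it is at most $\frac23+\frac23+1$.
- For $r=1$ and $j=-2$, we have $|u_{-2}|\ge t$, so $E_{-2}=\frac1{2-x}+\frac{2-x}{1-x^2}\le\frac23+2$. ∎

**Lemma 2.** *Let $0<\varepsilon<1$ and $h\in\ell_1(\mathbb Z)$. Suppose that $\hat h$ vanishes outside an arc of length $(1-\varepsilon)/k$. Then, for $|S|\le k$,*
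$$(2+\varepsilon^2/2)\|h_S\|_1\le\|h\|_1.$$

*Proof.* By modulating $h$, we may center the arc at 0. For each residue $a$ modulo $k$, let $M_a=\sum_n|h_{a+kn}|$. For $|\xi|\le1/(2k)$,
$$k\sum_nh_{a+kn}\mathbf e((a+kn)\xi)=\sum_{p=0}^{k-1}\mathbf e(-pa/k)\,\hat h(\xi+p/k)=\hat h(\xi). \tag{4}$$
Thus $G_a(u)=\sum_nh_{a+kn}\mathbf e(nu)$ vanishes on $[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$. Averaging $G_a(u)\mathbf e(-n_0u)$ over this interval gives
$$\sum_n(-1)^{n-n_0}h_{a+kn}\operatorname{sinc}(\varepsilon(n-n_0))=0.$$
For $n\ne0$, we have $|\operatorname{sinc}(\varepsilon n)|\le\operatorname{sinc}\varepsilon\le1-\varepsilon^2$. Therefore, for $j\equiv a\pmod k$,
$$|h_j|\le\frac{1-\varepsilon^2}{2-\varepsilon^2}M_a\le\Big(\frac12-\frac{\varepsilon^2}4\Big)M_a. \tag{5}$$

Fourier inversion in (4) gives, for every $j$ and every $a$,
$$h_j=\sum_nh_{a+kn}\operatorname{sinc}\Big(\frac{j-a}k-n\Big).$$
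Since $G_a(\frac12)=0$, Lemma 1 yields
$$|h_j|+|h_{j'}|\le\min_aM_a\qquad\text{if }j\ne j'\text{ and }j\equiv j'\pmod k. \tag{6}$$

Let $O$ be the set of residues met by $S$. In each such residue class, apply (5) to one element of $S$ with largest $|h_j|$. At most $k-|O|$ elements of $S$ remain. By (6), each of them contributes at most $\frac12\min_aM_a$. Hence
$$\|h_S\|_1\le\Big(\frac12-\frac{\varepsilon^2}4\Big)\sum_{a\in O}M_a+\frac12\sum_{a\notin O}M_a\le\frac12\|h\|_1-\frac{\varepsilon^2}4\|h_S\|_1.\qquad∎$$

We now localize this inequality and remove the assumption of exact bandlimitation.

**Lemma 3.** *Let $k,\varepsilon,R,w$ be as in Theorem 1. Suppose that $S\subset\mathbb Z$ is finite and that each set $S_a=S\cap[a-R,a+R]$, $a\in\mathbb Z$, has at most $k$ elements. Then, for all $h\in\ell_1(\mathbb Z)$,*
$$(2+\varepsilon^2/16)\|h_S\|_1\le\|h\|_1+333\,\varepsilon^{-2}\sqrt{|S|}\,\|\hat h\|_{L^2(J)}. \tag{7}$$

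*Proof.* By shrinking $J$, we may assume that $1-w=(1-\varepsilon)/k$. Put $\delta=\varepsilon/(8k)$. Let $\Gamma_t$ be the closed arc with center $\frac12$ and length $1-w+2t$.

Set $\phi_j=\delta\operatorname{sinc}^2(\delta j)$. Then $\hat\phi$ is supported in $[-\delta,\delta]$, and
$$\sum_j\phi_j=1,\qquad\|\phi\|_2^2\le\delta,\qquad\sum_{|j|>R}\phi_j\le\frac2{\pi^2\delta R}\le\frac{\varepsilon^2}{40}.$$
Define $\psi$ by $\hat\psi=1_{\Gamma_{3\delta/2}}*\delta^{-1}1_{[-\delta/2,\delta/2]}$. Then $0\le\hat\psi\le1$ and $\hat\psi=1$ on $\Gamma_\delta$. Also $\hat\psi=0$ outside $\Gamma_{2\delta}$, an arc of length $(1-\varepsilon/2)/k$. Cauchy–Schwarz and Parseval give $\|\psi\|_1\le(k\delta)^{-1/2}=\sqrt{8/\varepsilon}$.

Define $v\in\ell_2(\mathbb Z)$ by $\hat v=1_J\hat h$, and put
$$h^a_j=\phi_{j-a}h_j,\qquad v^a_j=\phi_{j-a}v_j,\qquad g^a=\psi*h^a,\qquad r^a=h^a-g^a.$$
The transform of $h^a-v^a$ is supported in $\Gamma_\delta$. Hence $r^a=v^a-\psi*v^a$, and
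$$\|r^a\|_1\le4\varepsilon^{-1/2}\|v^a\|_1,\qquad\|r^a\|_2\le\|v^a\|_2.$$

Let $U=\{a:|S_a|>k/3\}$. Since
$$\sum_a|S_a|=(2R+1)|S|\le133k\varepsilon^{-3}|S|,$$
we have $|U|\le400\varepsilon^{-3}|S|$.

For $a\in U$, apply Lemma 2 to $g^a$ with $\varepsilon/2$ in place of $\varepsilon$. This gives
$$(2+\varepsilon^2/8)\|h^a_{S_a}\|_1\le\|g^a\|_1+3\|r^a\|_1\le\|h^a\|_1+16\varepsilon^{-1/2}\|v^a\|_1.$$
For $a\notin U$, use $\|g^a\|_\infty\le\|\hat\psi\|_{L^1}\|h^a\|_1\le\|h^a\|_1/k$ to obtain
$$(2+\varepsilon^2/8)\|h^a_{S_a}\|_1\le\|h^a\|_1+3\sqrt{|S_a|}\,\|v^a\|_2.$$

Now sum over all $a$. The left sides total at least
$$(2+\varepsilon^2/8)(1-\varepsilon^2/40)\|h_S\|_1\ge(2+\varepsilon^2/16)\|h_S\|_1.$$
On the right, $\sum_a\|h^a\|_1=\|h\|_1$. Moreover,
$$\sum_{a\in U}\|v^a\|_1=\sum_{a\in U}(\phi*|v|)_a\le20\varepsilon^{-3/2}\sqrt{|S|}\,\|v\|_2$$
and
$$\sum_a\sqrt{|S_a|}\,\|v^a\|_2\le\sqrt{(2R+1)|S|\delta}\,\|v\|_2\le4.1\,\varepsilon^{-1}\sqrt{|S|}\,\|v\|_2.$$
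Since $\|v\|_2=\|\hat h\|_{L^2(J)}$, inequality (7) follows. ∎

### 7.2 Proof of Theorem 1

For $h\in\mathbb C^\Lambda$, extended by zero, define the alias sequences $h^{(r)}_j=h_{r+jm}$ for $0\le r<m$. Then
$$\hat h\Big(\frac{p+\xi}m\Big)=\sum_{r=0}^{m-1}\mathbf e\Big(\frac{r(p+\xi)}m\Big)\widehat{h^{(r)}}(\xi).$$
Let $\nu$ be the average of the laws of the $\tilde t_p$. Orthogonality in $p$ gives
$$\|\hat h\|_{L^2(\nu)}^2=\frac1w\sum_{r=0}^{m-1}\big\|\widehat{h^{(r)}}\big\|_{L^2(J)}^2. \tag{8}$$

**Lemma 4.** *Let $0<\tau\le\frac12$ and $m\ge C\tau^{-2}\log^2(1/\tau)\log N$. With probability at least $1-e^{-\tau^2m/64}$,*
$$\|\hat h\|_{L^2(\nu)}\le6\|Ah\|_2+\tau\|h\|_1\qquad\text{for all }h\in\mathbb C^\Lambda.$$

*Proof.* Let $\nu_m$ be the empirical measure of the sample points, so that $\|Ah\|_2=\|\hat h\|_{L^2(\nu_m)}$. Choose $u_*=2^{-D}\in(\tau/8,\tau/4]$, and let $u$ range over $2^{-1},\dots,2^{-D}$. Put
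$$n_u=\lceil64u^{-2}\log(8/u_*^2)\rceil,\qquad y_u=n_u\log(4N)+\log D+u_*^2m.$$
Let $\mathcal G_u$ be the set of averages of $n_u$ functions, with repetition allowed, from $\{\pm\mathbf e(\ell x),\pm i\mathbf e(\ell x):\ell\in\Lambda\}$. It has at most $(4N)^{n_u}$ elements.

For a fixed set $E$, the count $Z=m\nu_m(E)$ is a sum of independent Bernoulli variables, and $\mathbb EZ=m\nu(E)$. Thus $\mathbb Ee^{-Z}\le e^{-m\nu(E)/2}$. By Markov's inequality and a union bound, with probability at least $1-e^{-u_*^2m}$,
$$\nu(|g|>3u/4)\le2\nu_m(|g|>3u/4)+2y_u/m \tag{9}$$
for all $u$ and all $g\in\mathcal G_u$. We work on this event.

Normalize $\|h\|_1=1/\sqrt2$. Then $\hat h$ is a convex combination of the $4N$ functions above. Let $g$ be the average of $n_u$ independent draws from this combination. Hoeffding's inequality gives, for each $x$,
$$\mathbb P\big(|g(x)-\hat h(x)|>u/4\big)\le4e^{-n_uu^2/64}\le u_*^2/2.$$
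By Fubini's theorem, some $g\in\mathcal G_u$ satisfies $(\nu+\nu_m)(|g-\hat h|>u/4)\le u_*^2$. Together with (9), this gives
$$\nu(|\hat h|>u)\le2\nu_m(|\hat h|>u/2)+2y_u/m+3u_*^2.$$

For $0\le z\le1$, geometric sums give
$$z^2\le u_*^2+3\sum_uu^21_{\{z>u\}},\qquad3\sum_uu^21_{\{z>u/2\}}\le16z^2,\qquad3\sum_uu^2\le1.$$
Consequently,
$$\|\hat h\|_{L^2(\nu)}^2\le32\|Ah\|_2^2+6u_*^2+\frac{CD^2\log(4N)}m\le32\|Ah\|_2^2+7u_*^2,$$
where the last step uses the assumption on $m$. Finally, $7u_*^2=14u_*^2\|h\|_1^2\le\tau^2\|h\|_1^2$. ∎

The next lemma is the standard null space argument for the square-root LASSO.

**Lemma 5.** *Suppose that $\kappa>0$ and*
$$2\|h_S\|_1\le(1-\kappa)\|h\|_1+\lambda^{-1}\|Ah\|_2\qquad\text{for all }h.$$
*Put $\eta=\|Ac_\Lambda-b/\sqrt m\|_2$. Then every solution of (1) satisfies*
$$\|c^\sharp-c_\Lambda\|_1\le\frac2\kappa\big(\|c_{\Lambda\setminus S}\|_1+\eta/\lambda\big).$$

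*Proof.* Let $h=c^\sharp-c_\Lambda$. The triangle inequality and optimality give
$$\|h\|_1-2\|h_S\|_1-2\|c_{\Lambda\setminus S}\|_1\le\|c^\sharp\|_1-\|c_\Lambda\|_1\le\lambda^{-1}(2\eta-\|Ah\|_2).$$
Substituting the hypothesis proves the claim. ∎

*Proof of Theorem 1.* Put $B=333\varepsilon^{-2}\sqrt s$. Apply Lemma 3 to each $h^{(r)}$ and sum over $r$. By Cauchy–Schwarz and (8),
$$(2+\varepsilon^2/16)\|h_S\|_1\le\|h\|_1+B\|\hat h\|_{L^2(\nu)}.$$
Apply Lemma 4 with $\tau=\varepsilon^2/(64B)$. Its event does not depend on $S$. Dividing by $1+\varepsilon^2/32$, we obtain
$$2\|h_S\|_1\le(1-\varepsilon^2/66)\|h\|_1+6B\|Ah\|_2.$$
We have $6B\le1/\lambda$ and $\eta\le\|d\|_2/\sqrt m+\sum_{\ell\notin\Lambda}|c_\ell|$. Lemma 5 now gives (2). ∎

### 7.3 Proof of Theorem 2

We construct a vector in $\ker A$ along which the $\ell_1$ norm decreases. Put
$$Q=\{0,\dots,q-1\},\qquad\gamma=1-w-\frac1q>0,\qquad\delta=\min\Big\{\frac\gamma2,\frac1{2q}\Big\}.$$
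Constants in this section depend on $w$ and $q$.

*Step 1: a concentrated sequence whose transform vanishes near $J$.* Let
$$H(y)=\operatorname{sinc}y+\operatorname{sinc}(y-1)=\frac{\sin\pi y}{\pi y(1-y)}.$$
For $0<y<1$,
$$(-1)^nH(y+n)=\frac{\sin\pi y}\pi\Big(\frac1{y+n}-\frac1{y+n-1}\Big).$$
These terms sum to zero over $n\in\mathbb Z$, and only the term with $n=0$ is positive. Hence $H(y)=\sum_{n\ne0}|H(y+n)|$. It follows that the sequence $H((j+\frac12)/q)$ has exactly half of its $\ell_1$ norm on $Q$.

Let $g$ be the positive multiple of
$$(-1)^j\,H\Big(\frac{j+1/2}q\Big)\operatorname{sinc}\Big(\delta\Big(j-\frac{q-1}2\Big)\Big)$$
with $\|g\|_1=1$. The last factor is at least $\operatorname{sinc}(\delta(q-1)/2)$ on $Q$. Since $\delta(q+1)/2\le\frac12$, its modulus off $Q$ is at most the strictly smaller number $\operatorname{sinc}(\delta(q+1)/2)$. Therefore
$$\mu:=\|g_Q\|_1-\|g_{Q^c}\|_1>0,\qquad\operatorname{sgn}g_j=(-1)^j\quad(j\in Q).$$
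By Poisson summation, $\hat g$ is supported in the arc with center $\frac12$ and length $1/q+\delta$. This arc has distance at least $\gamma/4$ from $J$.

*Step 2: truncation.* Let $W_j=\binom{2n}{n+j}/\binom{2n}n$ for $|j|\le n$, and $W_j=0$ otherwise. Then $0\le W_j\le1$, and $W_j\to1$ as $n\to\infty$ for each fixed $j$. Also
$$0\le\hat W(\xi)\le(2n+1)\cos^{2n}(\pi\xi).$$
Since $\widehat{gW}=\hat g*\hat W$ and $|\hat g|\le1$,
$$\sup_J|\widehat{gW}|\le(2n+1)\cos^{2n}(\pi\gamma/4).$$
Choose $n=\lceil C\log(2m)\rceil$ so that this is at most $\mu/(8m)$ and $W_j\ge1-\mu/8$ on $Q$.

Define $h^0_{\ell+jm}=g_jW_j$, with all other entries zero. The hypothesis on $N$ ensures that $h^0$ is supported in $\Lambda$. At each sample point,
$$|\widehat{h^0}(\tilde t_p)|=|\widehat{gW}(\xi_p)|\le\frac\mu{8m}.$$

*Step 3: correction to an exact null vector.* With $M=2qm$, consider the normalized Fejér kernel
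$$K(x)=\Big(\frac{\sin\pi Mx}{M\sin\pi x}\Big)^2.$$
Its Fourier coefficients are nonnegative, sum to 1, and are supported in $(-M,M)\cap\mathbb Z\subset\Lambda$. It satisfies $K(x)\le(2M\operatorname{dist}(x,\mathbb Z))^{-2}$.

The sample points are separated on $\mathbb T$ by at least $(1-w)/m>1/(qm)$. Thus
$$\sum_{p'\ne p}K(\tilde t_p-\tilde t_{p'})\le2\sum_{r\ge1}(4r)^{-2}<\frac12.$$
The matrix $(K(\tilde t_p-\tilde t_{p'}))$ has unit diagonal, so its inverse has norm at most 2 on $\ell_1$.

We can therefore interpolate the values $\widehat{h^0}(\tilde t_p)$ by a function $\widehat{h^1}(x)=\sum_py_pK(x-\tilde t_p)$ with $\|h^1\|_1\le\|y\|_1\le\mu/4$. Then $h=h^0-h^1$ belongs to $\ker A$.

*Step 4: descent.* Set $\beta=\mu/16$, and suppose that $z$ violates the conclusion of the theorem. The inequality $|\operatorname{sgn}a-\operatorname{sgn}a'|\le2|a-a'|/|a'|$ and (3) show that
$$z_{\ell+jm}\ne0,\qquad|\operatorname{sgn}z_{\ell+jm}-(-1)^j|\le\mu/8\qquad(j\in Q).$$
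The right derivative of $t\mapsto\|z-th\|_1$ at $t=0$ is then at most
$$-(1-\mu/8)^2\|g_Q\|_1+\|g_{Q^c}\|_1+\|h^1\|_1\le-\mu+\frac\mu4+\frac\mu4<0.$$
Hence $z$ is not $\ell_1$-minimal. ∎

### 7.4 Proof of Theorem 3

Let $L=\lceil N/m\rceil$. Each alias sequence is supported on at most $L$ consecutive integers. After a shift, it is the coefficient vector $a$ of a polynomial of degree less than $L$.

For $0\le\xi\le w/(2L)$, interpolate this polynomial at the nodes $\zeta_j=\mathbf e(\xi+jw/(2L))$, $0\le j<L$. They satisfy $|\zeta_j-\zeta_{j'}|\ge2w|j-j'|/L$. The coefficient $\ell_1$ norms of the Lagrange polynomials therefore sum to at most
$$\sum_{j=0}^{L-1}\frac{(L/w)^{L-1}}{j!\,(L-1-j)!}=\frac{(2L/w)^{L-1}}{(L-1)!}\le(2e/w)^{L-1}.$$
It follows that
$$\|a\|_2^2\le(2e/w)^{2L-2}\sum_{j=0}^{L-1}\Big|\hat a\Big(\xi+\frac{jw}{2L}\Big)\Big|^2.$$
Average over $\xi$, sum over the alias classes, and use (8). Since $\sqrt{2L}\,(2e/w)^{L-1}\le T:=(8/w)^L$, we obtain
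$$\|h\|_2\le T\|\hat h\|_{L^2(\nu)}.$$

Put $s=\lfloor N^\alpha\rfloor$. The assumption on $m$ gives $T^2s\le(8/w)^2N^{(1+\alpha)/2}$. For large $N$, Lemma 4 therefore applies with $\tau=1/(4T\sqrt s)$, and it fails with probability at most $1/N$. On its event, for every $|S|\le s$,
$$2\|h_S\|_1\le2\sqrt s\,\|h\|_2\le\tfrac12\|h\|_1+12T\sqrt s\,\|Ah\|_2.$$
For large $N$ we have $12T\sqrt s\le\sqrt N\le1/\lambda$, and Lemma 5 finishes the proof. ∎

### 7.5 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4, part 1.* Apply Theorem 1 with $k=q-1$ and $\varepsilon=1-(q-1)(1-w)>0$. For $C$ large enough, its event fails with probability at most $N^{-q}$.

If the support $S$ is not $(q-1,R)$-spread, then it contains some $\ell$ together with $q-1$ of the frequencies $\ell+m,\dots,\ell+2Rm$. This has probability at most
$$N\binom{2R}{q-1}\Big(\frac sN\Big)^q.$$
Outside these two events, (2) gives exact recovery. ∎

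*Proof of Theorem 4, part 2.* A run of $qm$ consecutive integers splits into $m$ blocks of the form $\{\ell,\ell+m,\dots,\ell+(q-1)m\}$. Hence $[0,N/4]$ contains at least $m\lfloor N/(4qm)\rfloor\ge N/(8q)$ disjoint blocks.

Assign independent uniform phases to all of $\Lambda$, independently of $S$. A given block lies in $S$ with probability
$$\prod_{j=0}^{q-1}\frac{s-j}{N-j}\ge\Big(\frac s{qN}\Big)^q.$$
Its phases satisfy (3) with probability at least $(\beta/\pi)^q$.

The membership indicators of a uniformly random subset of fixed size are negatively associated [23]. In particular, for disjoint sets $B_1,\dots,B_n$,
$$\mathbb P(B_j\not\subset S\text{ for all }j)\le\prod_j\mathbb P(B_j\not\subset S).$$
Condition on the phases and apply this inequality to the blocks whose phases satisfy (3). Averaging over the phases, which are independent across blocks, gives
$$\mathbb P(\text{no block satisfies (3)})\le\Big(1-\Big(\frac{\beta s}{\pi qN}\Big)^q\Big)^{N/(8q)}\le\exp\Big(-\frac{s^q}{CN^{q-1}}\Big).$$
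If some block satisfies (3), then Theorem 2 rules out recovery. ∎

*Proof of Corollary 2.* The bounds $O(\log N)$ and $O(N^\alpha\log^3N)$ follow from Theorem 1 and part 1 of Theorem 4. The upper bounds $O(N/\log N)$ follow from Theorem 3.

For the lower bounds, the condition $N\ge Cm\log(2m)$ holds for every $m\le N/(C'\log N)$, with $C'$ depending only on $w$. For all such $m$, Theorem 2 shows that the $q$-sparse signal $\sum_{j=0}^{q-1}(-1)^j\mathbf e(jmx)$ is never recovered. If $\alpha>1-1/q$, then part 2 of Theorem 4 gives $P_{\rm fail}\to1$ uniformly over the same $m$. ∎
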